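# Exact Prevalence of Non-Linear Contagion in Higher-Order Null Models

Claude

*Autonomous unpublished manuscript*

> **Null models of hypergraphs are used to decide which structural features shape a contagion, yet their own predictions come from simulations and closure approximations. This work determines these predictions exactly for SIS contagion with a monotone non-linear infection rate, on bounded-degree ensembles that preserve the degree sequences or the joint out-in degree tensor (JOINT).**
>
> **We prove three results. First, on directed hypergraphs, and for all but countably many infection rates, a contagion started from full infection settles at the prevalence of a branching tree built from the JOINT, and stays there for an exponentially long time. Second, the same tree gives the exact persistence threshold, also when the transition is discontinuous. Third, both conclusions hold for undirected hypergraphs, in a range of rates that contains the transition when degrees are large and comparable.**
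>
> **The proofs replace duality, on which the linear theory rests, with a stability criterion that can be checked on the tree.**

## 1 Introduction

In many social processes a group exerts more influence than its members would separately. Higher-order contagion models capture this by letting the infection rate depend non-linearly on the number of infected nodes in a hyperedge [1, 2]. Their hallmark is a discontinuous transition: as the rate decreases, a widespread infection abruptly collapses. The location of the collapse and the prevalence above it are usually estimated with mean-field or approximate master equations [1–3]. Rigorous work on the stochastic model gives sufficient conditions for extinction or survival [4].

Preti et al. [5] asked which constraints a random hypergraph must satisfy to reproduce the outcome of such a process. They introduced two null models for directed hypergraphs, and found numerically that preserving the JOINT improves the predictions for super-linear contagion. They also called for an analytical theory that accounts for these correlations. Behind their experiment lies a basic question: does a null model predict a definite prevalence, and if so, which one?

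For linear contagion on graphs, that is, the contact process, much is known. The threshold for exponentially long survival equals that of the limiting tree, both on random regular graphs [6, 7] and in the configuration model [8, 9]. Jahnel et al. [9] show that the tree always bounds the prevalence from above, and single out the lower bound as the main difficulty. This theory uses additivity: the infection of a node can be traced to a single source.

Super-linear contagion is not additive. For the related threshold contact process, Chatterjee and Durrett [10] and Nam [11] prove a discontinuous transition on random graphs, but do not locate it. Local convergence does not settle the matter. It controls only short times, and near a discontinuous transition a small deficit of infection might grow into a collapse.

This work shows that such a collapse does not occur. For directed hypergraphs we identify the prevalence and the threshold without assuming large degrees or weak non-linearity. For undirected hypergraphs we do so under a bound on the rate. We know of no earlier result that determines either quantity for super-linear SIS contagion on a sparse random hypergraph.

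Two ingredients are borrowed. The plan of showing that a fixed point on a tree is subcritical and then transferring it to the graph comes from the study of cores and warning propagation [12, 13], where the dynamics are irreversible. Conditioning a random graph on its local neighborhoods follows Bordenave and Caputo [14]. The new steps are a proof of subcriticality for almost every rate, and a transfer argument that works when nodes recover and are reinfected indefinitely.

## 2 Null Models and Contagion for Directed Hypergraphs

A directed hypergraph has $n$ nodes and a list of hyperedges, each consisting of two sets of nodes, its *head* and its *tail*. We represent it as a bipartite graph whose *vertices* are the nodes and the hyperedges. A *head edge* joins a hyperedge to each node of its head, and a *tail edge* to each node of its tail. In an *undirected* hypergraph heads and tails coincide, and each membership is a single edge playing both roles.

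The *class* of a vertex records whether it is a node or a hyperedge, and how many edges of each kind it has. The JOINT counts the edges of each kind between each pair of classes.

**Null models.** Following [5], the DHCM is the uniform distribution on bipartite graphs with prescribed vertex classes, and the DHJM also prescribes the JOINT. We use the same names in the undirected case. As $n\to\infty$, we assume:

- **A1:** the set of classes is fixed, all degrees in the bipartite graph are at most $\Delta$, and class $a$ has $(\pi_a+o(1))n$ vertices, with $\pi_a>0$;
- **A2:** in the DHJM, the JOINT divided by $n$ converges.

**Limiting tree.** Number the half-edges, or *stubs*, of each vertex by kind, and in random order within a kind. A *port* $p$ consists of a class $a(p)$ and a stub number. Let $Q(p,q)$ be the limiting probability that a stub at port $p$ is joined to one at port $q$. In the DHJM it is read off the JOINT. In the DHCM it is proportional to $\pi_{a(q)}$ among the compatible ports $q$. In both cases,
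$$\pi_{a(p)}Q(p,q)=\pi_{a(q)}Q(q,p).$$
The tree $\mathbb T_a$ grows from a root of class $a$ by joining each unmatched stub to a new vertex, independently and according to $Q$.

**Contagion.** Fix a non-decreasing function $g$ with $g(0)=0$ and $g(1)=1$. Infected nodes recover at rate $1$. A susceptible node $v$ becomes infected at rate
$$\lambda\sum_{e\,:\,v\text{ is in the tail of }e} g(i_e),$$
where $i_e$ is the number of infected nodes in the head of $e$. The model of [2, 5] has $g(i)=i^\nu$. All nodes start infected. We write $\rho_n(t)$ for the infected fraction and $\tau_n$ for the extinction time.

We construct the process from independent Poisson *marks* on the time axis $\mathbb R$. Each node has *recoveries* at rate $1$. Through each of its tail edges it has *attempts* of level $i$ at rate $\lambda(g(i)-g(i-1))$, for $1\le i\le i^*$. Here $i^*$ is the largest head size, minus one in the undirected case. The dynamics follow one rule:

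> **(R)** A node is infected at time $t$ if and only if it has had a successful attempt between its last recovery before $t$ and time $t$. An attempt of level $i$ through $e$ succeeds if at least $i$ of the other head edges of $e$ lead to infected nodes.

On the hypergraph, nodes are also infected at all times up to their first recovery after time $0$. States are left-continuous, and increase with $\lambda$ and with the initial state.

**Definition 1 (Tree prevalence).** For a node class $a$, let $\theta_a(\lambda)$ be the limit as $t\to\infty$ of the probability that the root of $\mathbb T_a$ is infected, starting from full infection. Set
$$\theta(\lambda)\doteq\sum_{\text{node classes }a}\pi_a\theta_a(\lambda),\qquad \lambda_c\doteq\inf\{\lambda:\theta(\lambda)>0\}.$$

Equivalently, $\theta_a$ is the infimum, over $t$ and $R$, of the same probability with all nodes beyond depth $R$ held infected. Hence $\theta$ is non-decreasing and right-continuous. Starting at time $-\infty$ gives the largest solution $X$ of (R) on the tree, which is stationary and has root density $\theta_a$.

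## 3 Results

We say that the *prevalence law* holds at $\lambda$ if, for every $\varepsilon>0$, there are $t_0,c>0$ such that for all large $n$,
$$\mathbb P\Big(\theta(\lambda^-)-\varepsilon\le\rho_n(t)\le\theta(\lambda)+\varepsilon\ \text{ for all } t\in[t_0,\mathrm e^{cn}]\Big)\ge 1-\mathrm e^{-cn}.\tag{1}$$
The probability is over both the hypergraph and the dynamics. The left limit $\theta(\lambda^-)$ equals $\theta(\lambda)$ except at the countably many jumps of $\theta$.

### 3.1 Prevalence in Directed Hyper-Networks

The *in-tree* consists of the vertices of $\mathbb T_a$ from which infection can flow to the root. We call the ensemble *non-degenerate* if the in-tree is almost surely not an infinite path. This only excludes that a positive fraction of the nodes lies on long directed paths with no other input.

**Theorem 1.** *For every non-degenerate directed DHCM or DHJM and every $g$, the prevalence law holds at every $\lambda>0$.*

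In the directed case $\theta$ is given by an exact recursion on the laws of trajectories. Start from the constant trajectory $1$ for every class. To update class $a$, draw the incoming hyperedges and their head nodes from $Q$, give these nodes independent trajectories from the current laws, and apply (R). The densities decrease to $\theta_a$.

### 3.2 Persistence and Collapse in Directed Hyper-Networks

**Corollary 1.** *In the setting of Theorem 1, if $\lambda>\lambda_c$ then $\mathbb P(\tau_n\ge\mathrm e^{cn})\to1$ for some $c>0$. If $\lambda<\lambda_c$, then $\mathbb P(\tau_n\ge\mathrm e^{cn})\to0$ for every $c>0$.*

These results do cover discontinuous transitions.

**Corollary 2.** *Suppose that every node lies in at least two tails, every head has at least two nodes, and $g(2)>62\Delta^2$. Then $0<\lambda_c<\infty$ and $\theta(\lambda_c)>0$.*

### 3.3 Prevalence in Undirected Hyper-Networks

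**Theorem 2.** *Consider an undirected DHCM or DHJM with hyperedge sizes in $[2,S]$ and node degrees in $[d,D]$, where $d\ge2$. The prevalence law holds at every*
$$0<\lambda\le\lambda_0\doteq\frac1{32\,g(S-1)\sqrt{S^3D}}.$$
*If $d-2>1/\lambda_0$, then $\lambda_c<\lambda_0$, and both conclusions of Corollary 1 hold with no restriction on $\lambda$.*

For fixed $S$ and $g$, the threshold is thus identified whenever $d$ exceeds a constant multiple of $\sqrt D$. The case $S=3$ includes simplicial contagion [1], with each hyperedge of size three acting as a filled triangle.

## 4 Discussion

For the directed null models, all but an exponentially small fraction of the hypergraphs with a given JOINT sustain the same prevalence, away from the jumps of $\theta$. The burn-in time $t_0$ does not grow with $n$. The DHCM and the DHJM differ only through $Q$, so the effect of degree correlations can be studied by running one recursion with two matrices.

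The results have limits. They concern bounded degrees and the branch reached from full infection, and do not describe invasion from a small seed. They describe typical members of an ensemble, which an observed hypergraph need not be. Finally, Theorem 2 requires degrees far larger than those of the contact data in [5]. The undirected case at arbitrary rates remains open.

## 5 Stability Criterion

This section reduces both theorems to a property of the tree. Fix $\lambda$, and call a node *live* if its class has $\theta_a(\lambda)>0$. For the lower bound in (1) we erase the attempts of all other nodes. This can only lower the process. It leaves $X$ unchanged, because $X$ already vanishes at those nodes.

**Signals.** Every edge carries a time-dependent *signal* in each direction. Along a head edge, the node sends its state. Along a tail edge, the hyperedge sends the sum of what it receives along its other head edges. All remaining signals are zero. We write $\top$ for the largest admissible signal, which is the constant $1$, $i^*$, or $0$ in these three cases.

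**Clusters.** A *value* is a state or a signal at a given time. A node's value *reads* one incoming value for each attempt since its last recovery, and a hyperedge's value reads its summands. The *cluster* of a value consists of itself and everything it reads, directly or indirectly. Clusters depend on the marks but not on the states.

On a finite tree, clusters are almost surely finite, since there are arbitrarily early intervals in which every node recovers and none has an attempt. Hence signals fed into the unmatched stubs determine all other signals, monotonically.

**Responses.** Let $f$ be an edge oriented away from its *origin* $x$, and let $\bar f$ be its reverse. The *branch* of $f$ is the part of the tree on the side of $x$. Keep its first $R$ levels, feed $\top$ into the severed stubs, and feed a signal $z$ along $\bar f$. The signal returned along $f$ is denoted by $\Psi^R_f(z)$.

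A *chain* $P$ is a path $x_1,\dots,x_m$ with two further stubs, a *near* one at $x_1$ and a *far* one at $x_m$. Attach to all its other stubs their branches, truncated in the same way. Let $\Psi^R_P(z,z')$ be the output at the near stub when $z$ and $z'$ are fed into the near and far stubs.

Both responses decrease with $R$, and we drop the superscript for their limits. The chain is *sensitive at time $t$* if
$$\Psi_P(z,0)(t)\ne\Psi_P(z,\top)(t)\quad\text{for some }z.$$

**Definition 2 (Stability).** The rate $\lambda$ is *stable* if there are $C,c>0$ such that, on every $\mathbb T_a$:

- **S1:** for the state of the root at time $0$, or a signal on an edge at the root at time $0$, the probability that its cluster contains a value within distance $\ell\ge 1$ of the root and earlier than $-u$ is at most $C^\ell\mathrm e^{-cu}$;
- **S2:** the expected number of chains with $m$ vertices that start at the root and are sensitive at time $0$ is at most $C\mathrm e^{-cm}$.

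**Proposition 1.** *If $\lambda$ is stable and $\varepsilon>0$, there is $c>0$ such that, for large $n$ and with probability at least $1-\mathrm e^{-cn}$, we have $\rho_n(t)\ge\theta(\lambda)-\varepsilon$ for all $t\le\mathrm e^{cn}$.*

**Proposition 2.** *In the setting of Theorem 1, almost every $\lambda>0$ is stable.*

**Proposition 3.** *In the setting of Theorem 2, almost every $\lambda\le\lambda_0$ is stable.*

Appendix A proves Proposition 1 and deduces the results of Section 3. Appendices B and C prove Propositions 2 and 3.

# Supplementary Material

## A Proofs

An event is *overwhelming* if it fails with probability at most $\mathrm e^{-c'n}$ for large $n$, where $c'>0$ may depend on every parameter except $n$ and time. The constants $C,c>0$ may change between lines. They depend only on the limiting ensemble, $g$ and $\lambda$.

### A.1 Local statistics

We generate the graph from a uniform matching of compatible stubs, subject to the JOINT in the DHJM. The usual moment computation [15] shows that the number of pairs of parallel edges of the same kind is asymptotically Poisson. So the matching has no such pair with probability bounded away from zero, and conditioned on this it gives the null model. It therefore suffices to prove that events are overwhelming for the matching.

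**Lemma 1.** *Let $\varphi(x)$ be a bounded function of the ball of fixed radius around $x$, including its marks. For every $\varepsilon>0$, it is overwhelming that $n^{-1}\sum_x\varphi(x)$ is within $\varepsilon$ of $\sum_a\pi_a\mathbb E\,\varphi(\text{root of }\mathbb T_a)$.*

*Proof.* Exposing the ball edge by edge shows that the expectation converges. The matching can be built from boundedly many independent uniform permutations. In the DHJM, these assign the stubs of each class and kind to the edge ends that the JOINT allots to them. One transposition, or a change in the marks of one node, alters the sum by $O(1)$. The bounded differences inequality [16] applies. ∎

### A.2 Choice of scales

Fix a stable $\lambda$. We make two observations on the tree.

First, once an event in S1 or S2 occurs at some time, it persists until the next mark within distance two of the root. With probability at least $c$ this takes a unit of time. By the strong Markov property and stationarity, the bounds in S1 and S2 therefore extend to occurrence at some time in an interval of length $T\ge1$, at the cost of a factor $CT$.

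Second, by S1, a response on a bounded time interval reads only finitely many values of its inputs, uniformly in $R$. It takes finitely many values and decreases in $R$. So almost surely it equals its limit on that interval, for all inputs $z$, once $R$ is large.

Take a large integer $\ell$ and set
$$L=\ell^2,\qquad K=\ell^3,\qquad T=(K+2)L,\qquad\kappa=\ell^{-41}.$$
Then take $R$ large in terms of $\ell$, and fix a window $I=[t-T,t]$. From now on, *sensitive* means sensitive at some time in $I$, with $\Psi^R_P$ in place of $\Psi_P$. By the two observations,
$$\mathbb E\,\#\{\text{sensitive chains with $m$ vertices starting at the root}\}\le CT\mathrm e^{-cm}\qquad(m\le\ell).\tag{2}$$
On the graph, branches are defined by unrolling non-backtracking walks.

**Labels.** Give each vertex a *label*, namely the cell containing its marks, shifted by $-t$, in a finite partition of the space of marks. Call a chain with at most $\ell$ vertices *flagged* if it is sensitive with conditional probability at least $1/2$, given the labeled chain and its labeled depth-$R$ side branches.

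By Markov's inequality, (2) also holds for flagged chains. By martingale convergence, a fine enough partition makes it as unlikely as we wish that a chain is sensitive but not flagged.

**Types.** The *inner view* of a stub is the labeled depth-$R$ branch, with its ports, on the side of the stub's own vertex. Its *outer view* is the inner view of its partner. Its *color* is the pair of the two views. The *type* of a vertex consists of its class, its label, and the outer views of its stubs. The type determines the colors of these stubs. A vertex is *ordinary* if its type has positive probability on the tree.

### A.3 Flagged chains form no small dense subgraph

A *$(b,j)$-frame* is a subgraph made of $b$ *hubs* and $j$ internally disjoint paths between hubs, such that:

- every vertex is ordinary, and every hub is an end of some path (the two ends of a path may coincide);
- the interior of each path consists of two flagged chains, possibly empty, separated by at most one vertex;
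- the near and far stubs of these chains lie on the path.

**Lemma 2.** *If $\ell$ is large, it is overwhelming that there is no $(b,j)$-frame with $b\le 3j/4$ and $\mathrm e^{-\ell}n\le j\le\kappa n$.*

*Proof.* Condition on the types of all vertices. Any matching that joins each stub to one of the reversed color reproduces these types, by induction on the depth of the views. It also has the same JOINT. So the conditional law consists of independent uniform bijections, one for each pair of mutually reversed colors.

Let $n_\sigma$ count the vertices of type $\sigma$, and $N_\chi$ the stubs of color $\chi$. Write $\mu(\xi)$ for the probability of a label $\xi$, and $\mu(w)$ for the probability on the tree of a view $w$, given its top port. By Lemma 1 we may assume, for all ordinary types and their colors, that up to factors $1\pm1/\ell$,
$$n_\sigma= n\,\pi_a\,\mu(\xi)\prod_pQ(p,q_p)\mu(w_p),\qquad N_\chi= n\,\pi_{a(p)}Q(p,q)\mu(w)\mu(w').\tag{3}$$
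Here $\sigma$ has class $a$, label $\xi$ and outer views $w_p$ with top ports $q_p$, while $\chi=(w,w')$ has top ports $p,q$.

*One pattern.* Fix an abstract frame with numbered hubs, numbered and oriented paths, and consistent types. Suppose it has $k_\sigma\le n_\sigma$ vertices of type $\sigma$, of which $b_\sigma$ are hubs and $k_{\sigma p}$ use stub $p$. Suppose it uses $k_\chi$ stubs of color $\chi$. Its expected number of copies is
$$\prod_\sigma(n_\sigma)_{k_\sigma}\Big/\prod\nolimits'_\chi(N_\chi)_{k_\chi},$$
where $(N)_k$ is the falling factorial and $\prod'$ takes one color from each reversed pair.

We first replace the falling factorials by powers. Put $r(N,k)=(N)_k/N^k$. The stubs of color $\chi$ split into boundedly many groups $(\sigma,p)$, of sizes $n_\sigma$. Drawing all of them without replacement gives the same sequence of groups as drawing with replacement, conditioned on the exact composition. That composition is the most likely one, so it has probability $n^{-O(1)}$. Comparing the probabilities of a given initial sequence yields
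$$\prod_{(\sigma,p)\text{ of color }\chi}r(n_\sigma,k_{\sigma p})\le n^{O(1)}\,r(N_\chi,k_\chi).$$

Next, $r(N,k)^{1/k}$ decreases in $k$ and is at least $1/\mathrm e$. Also $\sum_pk_{\sigma p}\le2k_\sigma+\Delta b_\sigma$, since non-hubs have degree two. Thus
$$\prod_p r(n_\sigma,k_{\sigma p})\ge r(n_\sigma,k_\sigma)^2\,\mathrm e^{-\Delta b_\sigma}.$$
Multiply the first inequality over all colors, insert the second, and take square roots. The expected number of copies is then at most
$$n^{O(1)}C^b\prod_{\text{vertices}}n_\sigma\Big/\prod_{\text{edges}}N_\chi .$$

Now substitute (3). The frame has $O(\ell j)$ vertices and edges, so the error factors contribute $C^j$. The probabilities of the views across frame edges cancel. We are left with
$$n^{O(1)}C^jn^{b-j}\prod_{\text{vertices}}\pi_a\mu(\xi)\prod_{\text{unused stubs}}Q(p,q_p)\mu(w_p)\prod_{\text{edges }pq}\frac{Q(p,q)}{\pi_{a(q)}}.\tag{4}$$

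*All patterns.* By unrolling, the types in a pattern are determined by its ports, its labels, and the outer views of its unused stubs. We may therefore sum (4) over these data.

The factors belonging to one chain multiply, up to a constant, to the probability of seeing that chain on the tree with those labels and side views. By (2), their sum over flagged chains is at most $CT$. Each hub, separating vertex and remaining edge contributes at most $C$. The ends of the paths can be attached to the hubs in at most $(\Delta b)^{2j}$ ways, and each frame arises from at least $b!\,j!$ numberings.

Since $2j/\Delta\le b\le3j/4$, the expected number of $(b,j)$-frames is at most
$$n^{O(1)}\frac{(\Delta b)^{2j}}{b!\,j!}(CT^2)^jn^{b-j}\le n^{O(1)}(CT^2)^j(j/n)^{j-b}\le n^{O(1)}\big(C\ell^{10}\kappa^{1/4}\big)^j.$$
For large $\ell$ this is at most $n^{O(1)}2^{-j}$. Summing over $b$ and over $j\ge\mathrm e^{-\ell}n$ proves the lemma. ∎

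### A.4 Proof of Proposition 1

Let $y_f$ denote the actual signals on the graph. Every actual value is at least what its defining rule gives, also at negative times, when all nodes are infected. Call $f$ *damaged at time $s$* if
$$y_f(s)<\Psi^R_f(y_{\bar f})(s).$$
No edge is damaged at times $s\le0$.

**Lemma 3.** *Let $W$ be a path whose $(R+1)$-neighborhood is a tree. Feed the actual signals into some of the stubs leaving $W$, and attach to the others their truncated depth-$R$ branches. Suppose that, in this finite tree, a value produced by a vertex of $W$ exceeds the actual one. Then its cluster contains a value entering $W$ from an attached branch, at a time when that edge is damaged.*

*Proof.* Among the values in the cluster that are produced in $W$ and exceed the actual ones, choose one whose own cluster contains no other. By monotonicity it reads a value that exceeds the actual one, and this value must arrive from an attached branch, along some edge $f$. That value is $\Psi^R_f$ applied to values on $\bar f$ which, by our choice, do not exceed the actual ones. It is therefore at most $\Psi^R_f(y_{\bar f})$ at that time, so $f$ is damaged. ∎

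For a vertex $x$, let $\mathcal N$ and $\mathcal N^+$ be the balls around it of radii $\ell+2$ and $R+2\ell+4$. Call $x$ *regular* if:

- **R1:** $\mathcal N^+$ is a tree, all vertices of $\mathcal N$ are ordinary, and all sensitive chains in $\mathcal N$ with at most $\ell$ vertices are flagged;
- **R2:** $\Psi^R_f(z)=\Psi^{R+\ell}_f(z)$ on $I$, for all $f$ in $\mathcal N$ and all $z$;
- **R3:** for all $s\in I$, the clusters within $\mathcal N^+$ of the state of $x$ and of the signals on edges at $x$, at time $s$, contain no value in $\mathcal N$ earlier than $s-L$;
- **R4:** no sensitive chain with $\ell$ vertices starts at $x$ or at a neighbor of $x$.

On the tree, R3 and R4 fail with probability at most $\mathrm e^{-c\ell}$, by S1 and (2). The choices of $R$ and of the labels make failures of R1 and R2 even rarer.

Put $\zeta=\mathrm e^{-c_1\ell}$ for a small constant $c_1\le1/2$. Let $m=\lfloor c_2\ell\rfloor$, with a constant $c_2\in(0,1)$ so small that $\Delta^m\le\zeta^{-1/2}$. Call the window $I$ *good* if at most $\zeta n$ vertices are irregular, at most $CT\mathrm e^{-cm}n$ chains with $m$ vertices are sensitive, and the conclusion of Lemma 2 holds. By Lemmas 1 and 2, this is overwhelming.

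**Lemma 4.** *There is a constant $c_3>0$ such that the following holds for large $\ell$, with $\delta=\mathrm e^{-c_3\ell}$. If $I$ is good and at most $\kappa n$ oriented edges are damaged during $I$, then at most $\delta n$ are damaged during $[t-L,t]$.*

*Proof.* For $0\le k\le K+1$, let $\mathcal D_k$ be the set of oriented edges damaged at some time in $[t-T+kL,\,t]$. A *predecessor* of $f$ is an edge other than $\bar f$ that points into the origin of $f$. Let $\mathcal B_k$ consist of the edges of $\mathcal D_k$ that have at least two predecessors in $\mathcal D_k$. Both families decrease with $k$.

*Tracing damage.* Let $f_1\in\mathcal D_{k+1}$ be incident to a regular vertex. Apply Lemma 3 to the origin of $f_1$, feeding in the actual signal along $\bar f_1$. By R2, the cluster of the damaged value contains a damaged value on a predecessor $f_2$. Repeating gives edges $f_1,f_2,\dots$ with origins $x_1,x_2,\dots$. By R3, the first $\ell+1$ of these edges lie in $\mathcal D_k$. We stop at the first edge in $\mathcal B_k$.

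Suppose that $i\le i'\le\ell$ and that we have not stopped by step $i'$. Then no side edge of the chain $P=(x_i,\dots,x_{i'})$, oriented into it, lies in $\mathcal D_k$. At the time when $f=f_i$ is damaged, Lemma 3, R3 and R2 give
$$\Psi^R_P(y_{\bar f},0)\le y_f<\Psi^R_f(y_{\bar f})=\Psi^{R+\ell}_f(y_{\bar f})\le\Psi^R_P(y_{\bar f},\top).$$
So $P$ is sensitive, and flagged by R1. By R4, the trace stops within $\ell$ steps.

*The sets $\mathcal B_k$ shrink.* Let $\mathcal B'$ consist of the edges of $\mathcal B_{k+1}$ with regular origin, and suppose that $|\mathcal B'|>\zeta n$. For each edge of $\mathcal B'$, trace two of its predecessors in $\mathcal D_{k+1}$. Let $F$ be the undirected union of all these walks.

Declare as hubs the vertices of degree at least three in $F$, and the origins of edges of $\mathcal B_k\setminus\mathcal B'$ that lie in $F$. Every walk ends at a hub. Indeed, if its last edge lies in $\mathcal B'$, then two more edges of $F$ meet the origin of that edge. All other vertices have degree two. Hence $F$ consists of $b$ hubs joined by $j$ paths.

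Each edge of such a path lies on a walk that continues to one of the two ends of the path. So the path is covered by at most two walks, one running toward each end. Its interior therefore splits into two flagged chains and at most one further vertex, and $F$ is a frame.

We have $j\le|\mathcal D_0|\le\kappa n$. Also, $F$ has at least $|\mathcal B'|/\Delta$ and at most $C\ell j$ vertices, so $j\ge c|\mathcal B'|/\ell\ge\mathrm e^{-\ell}n$. Since $I$ is good, $b>3j/4$. Counting degrees gives $2j\ge3(b-|\mathcal B_k\setminus\mathcal B'|)$, and so
$$|\mathcal B_k\setminus\mathcal B'|>j/12\ge c|\mathcal B'|/\ell.$$
Whether or not $|\mathcal B'|>\zeta n$, we conclude that
$$|\mathcal B_{k+1}|\le(1-c/\ell)|\mathcal B_k|+C\zeta n.$$
After $K=\ell^3$ steps, $|\mathcal B_K|\le C\ell\zeta n$.

*Counting the remaining damage.* An edge of $\mathcal D_{K+1}$ has an irregular origin, or its trace meets $\mathcal B_K$ within $m$ steps, or it starts a sensitive chain with $m$ vertices. Therefore
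$$|\mathcal D_{K+1}|\le\big(\Delta\zeta+C\ell\zeta\Delta^m+CT\mathrm e^{-cm}\big)n\le\delta n.\qquad∎$$

To finish the proof of Proposition 1, take $\ell$ so large that $(K+3)\delta\le\kappa$ and $\zeta+3\delta\le\varepsilon$. Choose a small $h$ with $1/h$ an integer. For each $t\in h\mathbb Z$, the following events are overwhelming:

1. the window $[t-T,t]$ is good;
2. at most $\delta n$ nodes have a mark in $[t-h,t]$, and at most $\delta n$ oriented edges have their origin within distance one of such a node;
3. at least $(\theta(\lambda)-\delta)n$ nodes $v$ are infected at time $t$ in the finite tree formed by $v$ and its truncated depth-$R$ branches.

By a union bound, it is overwhelming that they hold at all grid times in $[0,\mathrm e^{c'n}]$, for a small $c'>0$.

We claim that, at each such time $t$, at most $\delta n$ oriented edges are damaged during $[t-L,t]$. This is clear for $t\le0$. Suppose it holds up to time $t-h$. Whether an edge is damaged changes only at marks within distance one of its origin. So at most $(K+2)\delta n+\delta n\le\kappa n$ edges are damaged during $[t-T,t]$, and Lemma 4 proves the claim at $t$.

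By Lemma 3 and R3, a node counted in event 3 is actually infected at time $t$, unless it is irregular or an edge into it is damaged during $[t-L,t]$. Event 2 controls the times between grid points. Hence $\rho_n\ge\theta(\lambda)-\zeta-3\delta$ throughout. ∎

### A.5 Proofs of the main results

*Theorems 1 and 2: the prevalence law.* For the lower bound, Propositions 2 and 3 provide stable rates $\lambda'<\lambda$ arbitrarily close to $\lambda$. Apply Proposition 1 at $\lambda'$ and use monotonicity.

The upper bound holds for every $\lambda$, as in [9]. For $t\ge t_0$, a node's state at time $t$ is at most its state when we restart from full infection at time $t-t_0$ and hold all nodes beyond distance $R$ infected. For large $R$ and $t_0$, this local quantity has tree average at most $\theta(\lambda)+\varepsilon/2$. Apply Lemma 1 on a fine time grid, as above.

*Corollary 1.* If $\lambda>\lambda_c$, then $\theta(\lambda^-)>0$ and (1) applies. If $\lambda<\lambda_c$, we again follow [9]. With high probability the hypergraph is such that, from any state, at most $\varepsilon n$ nodes are infected after time $t_0$ with probability at least $1/2$. These nodes all recover within a unit of time, without infecting anyone, with probability at least $\mathrm e^{-C\varepsilon n}$. So the expected extinction time on this hypergraph is at most $2(t_0+1)\mathrm e^{C\varepsilon n}$, and $\varepsilon$ is arbitrary.

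*Theorem 2: the threshold.* Keep only attempts of level $1$, and only one child of each hyperedge of the tree. The resulting process dominates the contact process on the $d$-regular tree, which has a non-zero upper invariant measure when $\lambda>1/(d-2)$ [17]. So $\lambda_c\le1/(d-2)<\lambda_0$. The proof of Corollary 1 applies, with monotonicity covering $\lambda>\lambda_0$.

*Corollary 2.* Let $x_r$ be the largest probability, over classes, of being susceptible after $r$ rounds of the recursion of Section 3.1. Fix two incoming hyperedges. For each of them, the probability of no attempt of level at most $2$ since the last recovery is $1/(1+\lambda g(2))$. If both have such an attempt, the node can be susceptible only if, in each hyperedge, one of two fixed head nodes was susceptible at the latest such attempt. Hence
$$x_{r+1}\le\frac2{1+\lambda g(2)}+4x_r^2.$$
If $\lambda g(2)\ge31$, then $x_r\le1/8$ for all $r$. So $\lambda_c\le31/g(2)<1/(2\Delta^2)$.

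Now let $\vartheta=\max_a\theta_a$. Counting successful attempts since the last recovery gives
$$\vartheta\le\lambda\Delta\big(\Delta \vartheta+g(\Delta)\Delta^2\vartheta^2\big).$$
Thus $\vartheta=0$ for small $\lambda$. For $\lambda\le1/(2\Delta^2)$, either $\vartheta=0$ or $\vartheta\ge1/(\Delta g(\Delta))$. Right-continuity gives $\theta(\lambda_c)>0$. ∎

## B Stability for Directed Hypergraphs

We prove Proposition 2. Only the in-tree matters. The *children* of a node are the head nodes of its incoming hyperedges, and each trajectory $X_u$ depends only on the subtree of $u$. Erasing the attempts of non-live nodes affects neither $X$ nor transmission along live nodes, so we work with the original marks.

Follow a path away from the root, moving at each node back to its last recovery before the current time. After $r$ nodes we have gone back by a sum $W_r$ of $r$ independent unit exponentials. No value read on this part of the path is earlier than $-W_r$. A union bound over paths gives S1.

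For S2, fix a rate $\lambda$ at which every $\theta_a$ is differentiable. By monotonicity, almost every rate qualifies.

**Dependence on one node.** Replace the trajectory of a node $u$ by an arbitrary $x$, and recompute the states on the path to the root. With all other inputs fixed, the success of an attempt on this path is either constant or equal to the state of the previous node at that time. By (R), the state of the root at time $0$ is therefore either constant, in which case we set $A_u=\varnothing$, or equal to
$$\max_{s\in A_u}x(s)$$
for a finite non-empty set $A_u$. This set is determined outside the subtree of $u$.

Fix a large $N$. Call a live node with $A_u\neq\varnothing$ *thin* if $A_u$ meets at most $N$ of the intervals $[k,k+1)$, $k\in\mathbb Z$, and *thick* otherwise. The parent of a thin or thick node is itself thin or thick.

**Lemma 5.** *For every $N$, the expected number of thin nodes is finite.*

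*Proof.* Let $Z_u$ be the measure of the set of times at which one extra attempt of level $1$, through the first tail edge of $u$, would change the root from susceptible to infected. Raising $\lambda$ by $h$ adds such attempts at rate $h$. So
$$\theta_a(\lambda+h)-\theta_a(\lambda)\ge\mathbb E\Big[1-\exp\Big(-h\sum_uZ_u\Big)\Big],$$
and Fatou's lemma gives $\mathbb E\sum_uZ_u\le\theta_a'(\lambda)<\infty$.

Condition on everything outside the subtree of a thin node $u$, and let $s_0=\min A_u$. Require that $u$ has:

- no attempt in $A_u+[-3,0]$;
- no recovery in $[s_0-1,s_0)$;
- a recovery in $[k-2,k)\setminus[s_0-1,s_0)$ whenever $[k,k+1)$ meets $A_u$.

The probability of this event is bounded below in terms of $N$. On it, $X_u$ vanishes on $A_u$, so the root is susceptible. An extra successful attempt in $[s_0-1,s_0)$ would infect the root. Since $u$ is live, such an attempt succeeds with a fixed positive probability, independently of the marks of $u$. So the conditional mean of $Z_u$ is bounded below, which proves the lemma. ∎

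Call $u$ *active* if $X_u(0)=1$ has positive probability given the unmarked tree. Since $g(1)>0$, a node is active exactly when one of its children is. The probability $\alpha_a$ that a node of class $a$ is active is positive exactly for the live classes. For live $a$ and $b$, let $M(a,b)$ be the expected number of class-$b$ children of a class-$a$ node such that no *other* child is active.

**Lemma 6.** *The matrix $M$ has spectral radius less than $1$.*

*Proof.* The sum $\sum_bM(a,b)\alpha_b$ is the probability of having exactly one active child, which is at most $\alpha_a$. So the matrix with entries $M(a,b)\alpha_b/\alpha_a$ is substochastic. If its spectral radius is $1$, it is stochastic on some non-empty set $\mathcal C$ of classes. A node with class in $\mathcal C$ then almost surely has at most one active child, and that child has its class in $\mathcal C$.

The incoming hyperedges of a node are independent and identically distributed, and so are the head nodes of a hyperedge of a given class. Hence such a node has just one incoming hyperedge, which can supply an active child only if its head is a single node. Therefore
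$$\alpha_a=\sum_{b\in\mathcal C}M'(a,b)\,\alpha_b\qquad(a\in\mathcal C),$$
where $M'(a,b)$ is the probability of having a single child, of class $b$. It follows that $M'$ is stochastic on the classes that maximize $\alpha_a$ in $\mathcal C$. Their in-trees are infinite paths, contradicting non-degeneracy. ∎

**Thick nodes.** Let $w$ be an active child of a thick node $u$. Let $U_w$ be the trajectory that $u$ would have if it used only attempts of level $1$, and only $w$ as a source. Given the unmarked tree, $U_w$ has positive mean. It is stationary and mixing, being a shift-equivariant function of Poisson processes.

Apply Chebyshev's inequality to the average of $U_w$ over $N$ points of $A_u$ in distinct unit intervals, and then use dominated convergence over the subtree. The conditional probability that some active child $w$ has $U_w=0$ on all of $A_u$ is at most $\epsilon_N$, where $\epsilon_N\to0$ uniformly in $A_u$.

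If a child $w'$ has $A_{w'}\ne\varnothing$, then setting $w'$ to zero makes $u$ susceptible on all of $A_u$. Outside the event just bounded, no other child is active.

Let the row vector $m_r$ give the expected numbers of thin or thick nodes in generation $r$, by class. Let $b_r$ be the expected number of thin nodes there. We have shown that, entrywise,
$$m_{r+1}\le m_r\big(M+\Delta^2\epsilon_N\mathbf 1\mathbf 1^{\mathsf T}\big)+\Delta^2b_r\mathbf 1^{\mathsf T}.$$
For large $N$, the matrix in parentheses has spectral radius less than $1$, by Lemma 6. Lemma 5 then gives $\sum_r\|m_r\|_1<\infty$ for every class of the root.

**Exponential decay.** Let $\beta_r$ be the maximum, over classes of the root, of $\mathbb E\sum_u|A_u|$, where $u$ ranges over the live nodes of generation $r$.

The size of $A_u$ is at most the number of attempts of the parent of $u$ in $[-W_r,0]$. This number is a sum of $r$ independent geometric variables. For a large constant $C$, the terms with $|A_u|>Cr$ therefore contribute at most $2^{-r}$ in total. Hence
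$$\beta_r\le Cr\max_{\text{root classes}}\|m_r\|_1+2^{-r}.$$
A summable sequence cannot stay above $c/r$, so $\beta_r<1$ for some $r$.

Let $w$ be a descendant of $u$. Each time in $A_w$ belongs, for some $s\in A_u$, to the corresponding set for $w$ defined with $(u,s)$ in place of the root at time $0$. Since $A_u$ is determined outside the subtree of $u$, stationarity gives $\beta_{r+r'}\le\beta_r\beta_{r'}$. Thus $\beta_r$ decays exponentially.

Finally, consider a chain with $m\ge3$ vertices that is sensitive at time $0$. Its last node is live, lies at least $(m-3)/2$ generations below its first node, and has a non-empty set $A$ relative to that node. This proves S2. ∎

## C Stability for Undirected Hypergraphs

We prove Proposition 3. Influence can now cross an edge in both directions, so we look for hyperedges that a cluster crosses only once. Attempts through an edge occur at total rate
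$$\Lambda=\lambda g(S-1)\le\frac1{32\sqrt{S^3D}}.$$

We say that a cluster *uses* an attempt if one of its values reads another because of that attempt. Backward in time, a cluster is a Markov process on sets of nodes, started from at most $S$ nodes. A node leaves at rate $1$. Through each of its hyperedges, at rate $\Lambda$, it uses an attempt and adds the other members.

**Lemma 7.** *Property S1 holds. Moreover, the expected number of downward paths of $r$ hyperedges from the root, through each of which the cluster uses at least two attempts, is at most $C2^{-r}$.*

*Proof.* Fix such a path, and let $W$ be the set of all members of its hyperedges. Give a node $u$ the weight $\phi(u)=D^{-\operatorname{dist}(u,W)/2}$, with distance counted in hyperedges. The nodes that share with $u$ a hyperedge off the path have total weight at most $2S\sqrt D\,\phi(u)$.

Let $\Phi$ be the total weight of the current set, and $Y$ the number of attempts used so far through hyperedges of the path. Put $z=1/(8\mathrm eS\Lambda)>1$. A node $u$ contributes to the relative drift of $z^Y\exp(\Phi/S)$ at most
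$$-\frac{\phi(u)}{2S}+4\Lambda\sqrt D\,\phi(u)+2\mathrm e\Lambda z\,\mathbf 1\{u\in W\}\le0.$$
So this process is a supermartingale, and $\mathbb P(Y_\infty\ge2r)\le\mathrm e\,z^{-2r}$. There are at most $(SD)^r$ paths, and $SDz^{-2}\le1/2$.

For S1, take $W$ to be a single node at or next to the root. The drift of $\Phi$ is at most $(-1+2S\sqrt D\Lambda)\Phi\le-\Phi/2$. By the maximal inequality, the probability that $\Phi$ reaches $D^{-(\ell+2)/2}$ after backward time $u$ is at most $SD^{(\ell+2)/2}\mathrm e^{-u/2}$. ∎

**Cuts.** Consider the cluster of the output of a branch at time $0$, computed within the branch. A hyperedge $e$ below the top vertex is a *cut* if the cluster uses exactly one attempt through it. Equivalently:

- $e$ is *simple*: the cluster computed without entering the branch of $e$ uses exactly one attempt through $e$, at a time $t_e$;
- the branch of $e$ is *closed* at $t_e$: the cluster of its output at that time uses no attempt through $e$.

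The first condition and $t_e$ are determined outside the branch of $e$. Given $t_e$, the second is determined inside it. The output of a closed branch does not depend on its input. So everything below a cut affects the top through a single value. The same definitions apply to the state of the root of $\mathbb T_a$.

**Lemma 8.** *Join two classes when $Q$ allows an edge between them, and take a connected component that contains a live class. At every hyperedge port of this component, with positive probability the branch of the hyperedge $e$ is closed at time $0$ and has output $|e|-1$. In particular, all node classes of the component are live.*

*Proof.* By Lemma 7, the part of the root's cluster above the first cuts is finite. So the root can be infected only if some cut delivers a non-zero value. Hence, for some port $q$ of the component, a branch at $q$ is closed and has non-zero output with positive probability.

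All degrees are at least two, so with positive probability a path leads from each child of $e$ down to port $q$. Require each node on these paths to have exactly one attempt between its last recovery and the time at which it is read. Require this attempt to have level $1$ and to go through the next hyperedge of the path. Require the other members of the intermediate hyperedges to have no attempt since their last recoveries. Finally, require the terminal branches to be closed with non-zero output. This event has positive probability, and on it the branch of $e$ is closed with output $|e|-1$. ∎

In a component with no live class all attempts are erased, and stability is trivial. We therefore work in a live component. For each hyperedge port, let $\psi(\lambda)=\mathbb E\,\Psi_f(0)(0)$ be the mean output of its branch under zero input. These functions are monotone. Fix a rate at which all of them are differentiable.

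**Decisive hyperedges.** In a branch topped by a hyperedge, call $e$ *decisive* if it is simple and changing its value at $t_e$ from $0$ to $|e|-1$ changes the output at time $0$ under zero input. Let $\gamma_j$ be the largest expected number of decisive hyperedges at depth $j$, over all top ports. Depth is counted in hyperedges, and $\gamma_0=1$.

Let $Z$ be the number of attempts whose deletion alone lowers the output. Deleting each attempt with probability $h$ gives
$$\psi(\lambda)-\psi((1-h)\lambda)\ge\mathbb E\big[1-(1-h)^Z\big],$$
so $\mathbb EZ\le\lambda\psi'(\lambda)$. By Lemma 8, the attempt at a decisive hyperedge is counted in $Z$ with conditional probability bounded below. Hence $\sum_j\gamma_j<\infty$.

**Exponential decay.** Call a hyperedge *influential* if, for some input, replacing its signal to its parent by $0$ or by $\top$ gives different outputs at time $0$. Let $v_r$ be the largest expected number of influential hyperedges at depth $r$, over branches topped by a hyperedge, counted on the event that the branch is closed at time $0$. Set $v_0=1$.

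Take such a hyperedge at depth $r+r'$, with $r'\ge1$. On the path to it, let the last cut at depth at most $r$ have depth $j$, with $j=0$ if there is none. Let the next cut have depth $r+i$, with $i=r'$ if there is none. Then:

1. the hyperedge at depth $j$ is decisive, unless $j=0$;
2. the cluster uses at least two attempts through every hyperedge strictly between depths $j$ and $r+i$;
3. if $i<r'$, the branch at depth $r+i$ is closed, and the final hyperedge is influential for it.

The first event is determined outside the branch at depth $j$. When $i<r'$, the second holds already for the cluster computed without entering the branch at depth $r+i$. Successive conditioning, stationarity and Lemma 7 therefore give
$$v_{r+r'}\le C\eta_r\sum_{i=1}^{r'}2^{-i}v_{r'-i},\qquad\text{where }\ \eta_r\doteq\sum_{j\le r}\gamma_j2^{j-r}\to0.$$

Choose $r$ with $C\eta_r\le1/12$, and then $x\in(1,3/2]$ with $x^r\le2$. The partial sums $V_k=\sum_{i\le k}v_ix^i$ satisfy $V_k\le V_r+V_k/2$. They are thus bounded, and $v_k\le Cx^{-k}$.

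For a branch with an arbitrary top vertex, splitting at the first cut bounds the expected number of influential hyperedges at depth $k$ by $C\sum_{i\le k}2^{-i}v_{k-i}$. This also decays exponentially. By monotonicity, the last hyperedge of a sensitive chain with $m\ge5$ vertices is influential, and it has depth at least $m/2-2$. This proves S2. ∎
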